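# A short proof of the MSE bound for the fuzzy histogram density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of the Mean Squared Error (MSE) theorem of Loquin and Strauss, for histograms on strong uniform fuzzy partitions and independent observations from a $C^2$ density with bounded derivatives. Their printed inequality omits two remainder terms that occur in its derivation, and is false in general without them. We prove it with both terms explicit, for every sample size and bin width, and deduce MSE consistency. For a density that vanishes outside the partitioned interval, we also obtain the inequality exactly as printed once the bin width is small enough.

*Key words:* Fuzzy partition; Density estimation; Mean squared error; Weight function.

## 1 Introduction

A histogram gives each observation to a single bin. A fuzzy histogram shares it between neighbouring bins, in order to depend less on where the bins are placed. Loquin and Strauss (2008) built a density estimator on this principle. Their main result, Theorem 2, states that for $n$ observations from a $C^2$ density $f$ with bounded derivatives, and bin width $h$,

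$$MSE(x)\le S_h^2h^2+\frac{M_hR}{nh},\tag{1}$$

so that the estimator is consistent when $h\to0$ and $nh\to\infty$. Here $S_h$ and $M_h$ are the maxima of $|f'|$ and $f$ over the midpoints between consecutive nodes, and $R$ is the integral of the squared membership profile.

Inequality (1) has to be read up to remainders. Its derivation carries an $O(h^4)$ term in the squared bias and an $O(1/n)$ term in the variance, and both are left out of the final statement. We prove (1) with these two terms restored and with $S_h^2h^2$ halved. We also show that neither term can be deleted in general.

The original proof expands the moments of the membership functions, computes two variances and a covariance, and recombines them. We avoid these computations by writing the estimator as the sample mean of one probability density. The bias then follows from the location of the mean of this density, and the variance from the convexity of the square.

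This representation is classical: see the weight function estimators in Silverman (1986, Chapter 2) and the delta sequences of Walter and Blum (1979). Bounding a variance by a second moment is equally standard (Tsybakov, 2009, Section 1.2). Kernel estimates interpolated from a grid, of which this estimator is an instance, were studied by Jones (1989). Waltman et al. (2005) gave an earlier statistical analysis of fuzzy histograms, and Hjort and Ushakov (2026) give finite-sample bounds for ordinary kernel estimators. Our contribution is the short derivation for fuzzy partitions and the correction of the statement. No result from these works is assumed.

Sections 2 and 3 introduce the partitions and the estimator, and section 4 completes the proof. Section 5, on which the proof does not depend, examines when (1) holds without remainders.

## 2 Preliminary concepts

Let $D=[a,b]$, $p\ge3$ and $h=(b-a)/(p-1)$. The nodes are $m_j=a+(j-1)h$ for $0\le j\le p+1$. The midpoints are $c_k=m_k+h/2$ for $1\le k\le p-1$.

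**Definition 1** *Functions $\mu_{A_1},\dots,\mu_{A_p}:\mathbb R\to[0,1]$ form a strong uniform fuzzy partition of $D$ when*

1. *$\mu_{A_j}$ equals $1$ at $m_j$ and vanishes outside $[m_{j-1},m_{j+1}]$;*
2. *$\mu_{A_j}$ is symmetric about $m_j$ and nonincreasing to the right of $m_j$;*
3. *$\mu_{A_{j+1}}(y)=\mu_{A_j}(y-h)$ for $j<p$;*
4. *$\sum_j\mu_{A_j}=1$ on $D$.*

This is the definition of Loquin and Strauss, less a covering condition that we do not need. By condition 3, $\mu_{A_j}(y)=K_A((y-m_j)/h)$ for a single even *profile* $K_A$.

Conditions 1 and 4 at $m_1$ give $K_A(\pm1)=0$. Hence only $\mu_{A_k}$ and $\mu_{A_{k+1}}$ can be nonzero on $[m_k,m_{k+1}]$, and $K_A(t)+K_A(1-t)=1$ for $0\le t\le1$. Taking $t=1/2$, and then integrating over $t$, we get

$$K_A(1/2)=\tfrac12,\qquad \int K_A=1.\tag{2}$$

Put $R=\int K_A^2$. Since $0\le K_A\le1$, we have $R\le1$, so square integrability need not be assumed.

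## 3 The estimator and its weight function

Let $X_1,\dots,X_n$ be independent with density $f$. Let $(A_j)$ and $(B_j)$ be two strong uniform fuzzy partitions with the same nodes.

**Definition 2** (Loquin and Strauss, 2008) *For $x\in D$,*

$$f_{nh}(x)=\frac1{nh}\sum_{j=1}^p\mu_{B_j}(x)\sum_{i=1}^n\mu_{A_j}(X_i).$$

Fix $x\in[m_k,m_{k+1}]$, and write $c=c_k$ and $\lambda=\mu_{B_k}(x)$. With $w_j=\mu_{A_j}/h$, the definition reads

$$f_{nh}(x)=\frac1n\sum_{i=1}^nW(X_i),\qquad W=\lambda w_k+(1-\lambda)w_{k+1}.\tag{3}$$

**Proposition 1** *$W$ is a probability density that vanishes outside $I=[c-3h/2,\,c+3h/2]$. It satisfies $\int W^2\le R/h$, and its mean $\xi$ satisfies $|\xi-x|\le h/2$.*

*Proof.* By (2), each $w_j$ is a probability density on $[m_{j-1},m_{j+1}]$. It is symmetric about $m_j$, and $\int w_j^2=R/h$. This gives the first claim, and the second follows from $W^2\le\lambda w_k^2+(1-\lambda)w_{k+1}^2$.

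The mean is $\xi=\lambda m_k+(1-\lambda)m_{k+1}$. On $[m_k,m_{k+1}]$, the function $\mu_{B_k}$ is nonincreasing and equals $1/2$ at $c$. So $\lambda\ge1/2$ if $x\le c$, and $\lambda\le1/2$ if $x\ge c$. In either case $\xi$ and $x$ lie in the same half of $[m_k,m_{k+1}]$. ∎

## 4 MSE consistency

We have $MSE(x)=\mathbb E[f_{nh}(x)-f(x)]^2=b^2(x)+\sigma^2(x)$, where $b(x)$ is the bias and $\sigma^2(x)$ the variance. We keep the hypothesis of the original theorem.

**Assumption 1** *$f$ is $C^2$ on $\mathbb R$, with $|f'|\le L_1$ and $|f''|\le L_2$.*

### Bounding the bias

By (3), $b(x)=\int W(y)\,[f(y)-f(x)]\,dy$. For $y\in I$, the mean value theorem gives $f(y)-f(x)=f'(\eta)(y-x)$ with $\eta\in I$. Since $|f'(\eta)-f'(c)|\le\frac32L_2h$ and $|y-x|\le2h$, the bracket differs from $f'(c)(y-x)$ by at most $3L_2h^2$. Integrating against $W$, we obtain

$$|b(x)|\le|f'(c)|\,|\xi-x|+3L_2h^2\le\tfrac12|f'(c)|\,h+3L_2h^2.\tag{4}$$

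### Bounding the variance

By (3) and independence,

$$\sigma^2(x)\le\frac1n\int W^2f\le\frac R{nh}\max_If\le\frac R{nh}\Big(f(c)+\tfrac32L_1h\Big).\tag{5}$$

### Conclusion

Square (4), use $(u+v)^2\le2u^2+2v^2$, and add (5), recalling that $R\le1$. With $S_h=\max_k|f'(c_k)|$ and $M_h=\max_kf(c_k)$, this proves the theorem.

**Theorem 2** *Under Assumption 1, for every $n\ge1$, every $p\ge3$ and every $x\in D$,*

$$MSE(x)\le\tfrac12S_h^2h^2+\frac{M_hR}{nh}+18L_2^2h^4+\frac{3L_1}{2n}.\tag{6}$$

*As $S_h\le L_1$ and $M_h\le\max_Df$, it follows that*

$$h\to0\ \text{ and }\ nh\to\infty\quad\Longrightarrow\quad\sup_{x\in D}MSE(x)\to0.$$

**Remark.** If suprema replace the maxima over midpoints, no remainder is needed. Indeed, since $K_A$ is even and $|d+v|+|d-v|=2\max(|d|,|v|)$, for $j\in\{k,k+1\}$ we have

$$\int|y-x|\,w_j(y)\,dy=\int\max(|m_j-x|,h|u|)\,K_A(u)\,du\le h.$$

Hence $|b(x)|\le L_1h$. Together with the first two inequalities of (5), this gives

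$$MSE(x)\le L_1^2h^2+\frac{R\,\sup f}{nh}$$

for all $n$ and $h$. This version only requires $f$ to be $L_1$-Lipschitz.

## 5 The remainder terms

The remainders in (6) can be dropped for small $h$ in two common situations.

**Proposition 3** *Let $f$ satisfy Assumption 1 and be nonconstant on $D$, and put $s=\max_D|f'|>0$. There is $h_0>0$, depending only on $f$ and $D$, such that (1) holds throughout $D$ whenever $h\le h_0$ and one of the following conditions is met:*

1. *$nh^2\ge24L_1/s^2$;*
2. *$f$ attains its maximum over $\mathbb R$ at a point of $D$ (with $n$ arbitrary).*

The first case covers $h\asymp n^{-1/3}$ for large $n$. In the second, all hypotheses on $f$ are met by any $C^2$ density that vanishes outside $D$.

*Proof.* Every point of $D$ is within $h/2$ of a midpoint, so $S_h\to s$ as $h\to0$. For small $h$ we thus have $S_h\ge s/2$ and $18L_2^2h^4\le S_h^2h^2/4$. By (4), $b^2(x)\le\frac34S_h^2h^2$.

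In case 1, $3L_1/(2n)\le s^2h^2/16\le S_h^2h^2/4$, and (1) follows from (6).

In case 2, it suffices to show that $n\sigma^2(x)\le M_hR/h$. If $\max_If\le M_h$, this follows from (5). Suppose instead that $\max_If>M_h$, and let $F=\max_{\mathbb R}f$. Since $f'$ vanishes at a maximum point, $F\le M_h+L_2h^2/8$. For small $h$, therefore,

$$\int Wf\ge\min_If\ge M_h-3L_1h\ge F/2.$$

It follows that

$$n\sigma^2(x)=\int W^2f-\Big(\int Wf\Big)^2\le\frac{FR}h-\frac{F^2}4\le\frac{M_hR}h+\frac{L_2h}8-\frac{F^2}4,$$

which is at most $M_hR/h$ for small $h$. ∎

The following examples show that (1) can fail without such restrictions. They apply to any profiles $K_A$ and $K_B$. Take $D=[0,1]$, so that $h\le1/2$. In the first two examples $f$ is prescribed on $[-\frac12,\frac32]$, where its mass is less than $1$, and is extended to a compactly supported $C^2$ density. Note that $W=w_p$ at $x=1$.

**Example 1** (a remainder in $h$ is needed). Let $f(y)=\max(y-1,0)^3$ on $[-\frac12,\frac32]$. The right side of (1) is zero, whereas

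$$b(1)=h^3\int_0^1u^3K_A(u)\,du>0.$$

So (1) fails for every $n$ and $h$. Letting $n\to\infty$ shows that an $O(1/n)$ term alone cannot repair it.

**Example 2** (a remainder in $n$ is needed). Let $f(y)=\varepsilon(1+y)$ on $[-\frac12,\frac32]$, with $\varepsilon=1/32$. By the symmetry of $w_p$, we have $b(1)=0$ and

$$MSE(1)=\frac{2\varepsilon R}{nh}-\frac{4\varepsilon^2}n.$$

Also $S_h=\varepsilon$ and $M_h=\varepsilon(2-h/2)$, while $R\ge1/2$ by (2) and the Cauchy–Schwarz inequality. Thus $MSE(1)$ exceeds the right side of (1) by

$$\frac{\varepsilon R}{2n}-\frac{4\varepsilon^2}n-\varepsilon^2h^2\ge\varepsilon^2\Big(\frac4n-h^2\Big).$$

For $n=h^{-2}$ the excess is at least $3\varepsilon^2h^2$. So (1) fails along a sequence with $h\to0$ and $nh\to\infty$, and an $O(h^4)$ term alone cannot repair it.

**Example 3** ($h_0$ must depend on $f$). Given the nodes, let $f$ be a smooth density supported within $h/4$ of $m_2$. It vanishes outside $D$, and the right side of (1) is zero. At $x=c_1$ we have $f(x)=0$, and $W\ge1/(4h)$ on the support of $f$. Hence $b(x)\ge1/(4h)$ and (1) fails.

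## 6 Conclusion

For a $C^2$ density with bounded derivatives, the MSE theorem of Loquin and Strauss follows from three properties of the weight function: it is a probability density on an interval of length $3h$, its mean is within $h/2$ of the evaluation point, and its squared $L^2$ norm is at most $R/h$. The resulting bound (6) holds for every sample size and bin width. Its two remainders cannot be deleted in general, but can be dropped under the conditions of Proposition 3. The separate formula of Loquin and Strauss for the integrated error is not treated here.
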